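# The Exact Burst Exponent of the Kernel Least-Mean-Square Algorithm With Gaussian Kernel and Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel least-mean-square (KLMS) algorithm is called self-regularizing because its solution norm can be bounded without a penalty term. This paper determines how far the resulting guarantee on the test error of a single run can be improved. We assume a Gaussian kernel, i.i.d. examples with isotropic Gaussian inputs and bounded outputs, a fixed step size in $(0,1]$, and a regression function that is not entire. We prove that the test mean-square error $J_N$ after $N$ examples satisfies $\limsup\log J_N/\log N=\beta_*$ almost surely. The exponent $\beta_*\in(0,1)$ solves an explicit equation involving only the ratio of input scale to kernel width. For standard normal inputs and the kernel $\exp(-|u-u'|^2)$, it is about $0.839$. On the same data, a regularization network with a fixed penalty has error $O(\log^3N)$.**

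***Index Terms*—Almost sure behavior, bursting, kernel methods, least mean square, self-regularization.**

## I. Introduction

An online filter is used while it is being trained, so its behavior along the whole run matters. Kivinen, Smola and Williamson [2] controlled online kernel filters with a norm penalty. Liu, Pokharel and Principe [1] argued that the KLMS needs none. They bounded its solution norm on finite data and interpreted the algorithm as an approximation to norm-constrained least squares. For bounded outputs and a Gaussian kernel, their Theorem 4.3 bounds the test mean-square error (MSE) by $O(N^2)$. The underlying $H^\infty$ inequality [3] gives $O(N)$. One might expect that independent data would remove the growth altogether.

Later analyses do not settle this question. Mean-square theory gives a finite steady-state error [4], and Gaussian kernels with Gaussian inputs have been studied for finite dictionaries [5]. Consistency is known for suitably vanishing steps [6]. Almost sure convergence is known for square-summable steps with divergent sum when the risk has a minimizer in the hypothesis space [7]. Recent last-iterate bounds for large fixed steps [8], [9] hold in expectation and also assume a minimizer. The self-regularization theory of [10] is applied there to batch iterations.

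It is also known that single runs of a linear filter can differ from the ensemble average [11]. Drift and bursting have been produced with poorly exciting inputs [12], [13], and heavy tails with updates that occasionally expand distances [14]. Here the inputs are independent with full support, and no update expands distances in the reproducing kernel Hilbert space (RKHS).

This paper shows that the test error nevertheless has bursts of polynomial size, and finds their exact exponent. The result covers the Gaussian kernel with isotropic Gaussian inputs, bounded outputs and any fixed step in $(0,1]$. It holds for *each* regression function that is not entire, even without noise. To our knowledge, neither a polynomial lower bound nor an upper exponent below one was known for this model. The bursts come from a cascade: an outlying input creates a large kernel unit, and successively less extreme inputs carry it toward the center of the distribution.

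Section II states the result and collects the tools. Sections III and IV prove the lower and upper bounds. Section V gives examples and a comparison with batch methods, and Section VI discusses the scope.

## II. Formulation of the Problem

### A. Learning Problem and Main Result

Let $(u_n,y_n)$ be independent copies of $(u,y)$, where $u\sim\mathcal N(0,\sigma^2I_M)$, $M\ge1$ and $|y|\le1$. The regression function is $F(u)=E[y\mid u]$. We call $F$ *entire* if it agrees almost everywhere with the restriction of an entire function on $\mathbb C^M$.

Let $\kappa(u,u')=\exp(-a|u-u'|^2)$, with RKHS $H$, and write $\Phi_u=\kappa(u,\cdot)$. For a fixed $0<\eta\le1$, the KLMS is

$$f_0=0,\qquad e_n=y_n-f_{n-1}(u_n),\qquad f_n=f_{n-1}+\eta e_n\Phi_{u_n}.\tag{1}$$

The test MSE is $J(f)=E(y-f(u))^2$, with the expectation taken over a fresh example. Define $t,h,q,t_s$ and $D$ by

$$t=(1+8a\sigma^2)^{-1/2}=\tanh h,\quad q=\mathrm e^{-2h},\quad t_s=\tanh(sh),\quad D(s)=t_s-st.\tag{2}$$

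The function $D$ is strictly concave on $[0,\infty)$ and vanishes at $0$ and $1$. Its maximizer $\alpha_*\in(0,1)$ satisfies $\cosh^2(\alpha_*h)=h/t$. The function $\beta\mapsto D(\alpha_*)+D(2-\beta)$ is strictly increasing on $[\alpha_*,1]$. It is negative at $\alpha_*$ by concavity, and positive at $1$. Hence there is a unique $\beta_*\in(\alpha_*,1)$ with

$$D(\alpha_*)+D(2-\beta_*)=0.\tag{3}$$

*Theorem 2.1:* In this setting, if $F$ is not entire, then

$$\limsup_{N\to\infty}\frac{\log J(f_N)}{\log N}=\beta_*\qquad\text{almost surely.}$$

The inequality "$\le$" holds for every $F$.

### B. Eigenstructure of the Kernel

The following diagonalization is standard [15]. From now on we use the coordinate $x=u/(\sigma\sqrt{2t})$. Its density is $w(x)=(t/\pi)^{M/2}\mathrm e^{-t|x|^2}$, and the kernel becomes $\exp(-(t^{-1}-t)|x-x'|^2/4)$.

Let $\psi_j$, $j\in\mathbb N_0^M$, be the orthonormal Hermite functions, and let $|j|$ be the total degree. For $s>0$, Mehler's formula reads

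$$\sum_jq^{s|j|}\psi_j(x)\psi_j(x')=\frac{\exp\left(-t_s|x+x'|^2/4-|x-x'|^2/(4t_s)\right)}{(\pi(1-q^{2s}))^{M/2}}.\tag{4}$$

Taking $s=1$ gives $\kappa(x,x')=\sum_j\lambda_j\varphi_j(x)\varphi_j(x')$. Here $\lambda_j=(1-q)^Mq^{|j|}$, and the functions $\varphi_j=\psi_j/\sqrt w$ form an orthonormal basis of $L^2(w)$. Note that $\sum_j\lambda_j^\delta<\infty$ for every $\delta>0$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(w)$, and put

$$\|f\|_s^2=\sum_j\lambda_j^{-s}\langle f,\varphi_j\rangle^2,\qquad K_s(x)=\sum_j\lambda_j^s\varphi_j(x)^2=C_s\mathrm e^{(t-t_s)|x|^2}.\tag{5}$$

These norms increase with $s$, from the $L^2(w)$ norm at $s=0$ to the RKHS norm at $s=1$. Since $|\sqrt{J(f)}-\|f\|_0|\le1$, it suffices to prove Theorem 2.1 for $\|f_N\|_0^2$. The definitions and Hölder's inequality give, for $0<s\le1$ and $0\le\theta\le1$,

$$f(x)^2\le\|f\|_s^2K_s(x),\qquad\|\Phi_x\|_\theta^2=K_{2-\theta}(x),\qquad\|f\|_{\theta s}\le\|f\|_s^\theta\|f\|_0^{1-\theta}.\tag{6}$$

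For a unit vector $\omega$, let $\varphi_{k,\omega}$ be $\varphi_{(k,0,\dots,0)}$ with its first axis rotated to $\omega$. It is a unit eigenfunction with eigenvalue $\Lambda_k=(1-q)^Mq^k$. The Hermite generating function gives the Bargmann transform [16] along $\omega$:

$$B_\omega f(z)=\sum_{k\ge0}\langle f,\varphi_{k,\omega}\rangle\frac{z^k}{\sqrt{k!}}=\pi^{-M/4}\int f\sqrt w\;\mathrm e^{-z^2/2+\sqrt2z\,\omega\cdot x-|x|^2/2}\,dx.\tag{7}$$

### C. Energy Inequality

We use the inequality of [3] in the following form. Suppose $\|\Psi\|_1\le1$ and $v'=v+\eta(z-\langle v,\Psi\rangle_H)\Psi$. Expanding the square gives

$$\|v'\|_1^2\le\|v\|_1^2-\eta\langle v,\Psi\rangle_H^2+\eta z^2.\tag{8}$$

Therefore, for any initial state and any $g\in H$,

$$\|f_N-g\|_1^2+\eta\sum_{n=1}^N(f_{n-1}-g)(x_n)^2\le\|f_0-g\|_1^2+\eta\sum_{n=1}^N(y_n-g(x_n))^2.\tag{9}$$

In particular, the run (1) satisfies

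$$\|f_N\|_1^2\le N,\qquad\sum_{n<N}E\|f_n\|_0^2\le N.\tag{10}$$

The *unforced* recursion is the update in (1) with every $y_n=0$. It is linear and does not increase $\|\cdot\|_1$. The difference of two runs fed with the same examples follows the unforced recursion.

Throughout, $c$ and $C$ denote positive constants that may depend on the model, on $\eta$ and on fixed exponents.

## III. Burst Analysis of the Kernel LMS

Fix $\beta\in(\alpha_*,\beta_*)$, and put $\xi_*=2h/t=2\cosh^2(\alpha_*h)$. Thus $\mathrm e^{t\xi_*k}=q^{-k}$.

### A. Effect of One Outlying Input

Call $f\in H$ *$(k,\delta)$-critical* if, for some unit vector $\omega$,

$$\|f\|_0^2\le\mathrm e^{\delta k},\qquad\|f\|_\beta^2\le\mathrm e^{\delta k}q^{-\beta k},\qquad\langle f,\varphi_{k,\omega}\rangle^2\ge\mathrm e^{-\delta k}.\tag{11}$$

Informally, the spectrum of $f$ has an edge near degree $k$. Call an input $x$ a *$k$-hit* for $f$ if

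$$k\le|x|^2\le\xi_*k,\qquad f(x)^2\|\Phi_x\|_\beta^2\ge kq^{-\beta k}.\tag{12}$$

*Lemma 3.1:* There is $\delta>0$ such that, for all large $k$ and every $(k,\delta)$-critical $f$, a fresh input is a $k$-hit for $f$ with probability at least $q^k\mathrm e^{\delta k}$.

The proof is given in the Appendix. We fix this $\delta$ for the rest of the section, and use two observations.

*Waiting for a hit.* The probability that a run passes through $m$ critical states with no hit is at most $(1-q^k\mathrm e^{\delta k})^m$. Suppose that, with probability $1-o(1)$, at least $q^{-k}\mathrm e^{-o(k)}$ of its first $W$ states are critical. Then a hit occurs within $W$ steps with probability $1-o(1)$.

*Comparing two states.* Say that a state *reaches $R$ within $W$ steps with probability $\pi_0$* if the recursion started there has $\max_{0\le n\le W}\|f_n\|_0^2\ge R$ with probability at least $\pi_0$. Suppose that $f'-f$ reaches $4R$ within $W$ steps with probability $\pi_0$ under the unforced recursion. Feed the same examples to $f$ and $f'$. By the triangle inequality, at least one of these two states reaches $R$ within $W$ steps with probability $\pi_0/2$. This holds for both the original and the unforced recursion.

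### B. The Cascade

Fix $\varrho$ with $\cosh^2(\alpha_*h)/\cosh^2((2-\beta)h)<\varrho<1$. The next result shows that, on an exponential scale, the algorithm converts almost all the $\beta$-norm of a remote kernel unit into test error.

*Proposition 3.2:* Let $d\ge0$ be an integer. For all sufficiently large $|x|$, under the unforced recursion, $\Phi_x$ reaches

$$\exp(-\varrho^d|x|^2)\,\|\Phi_x\|_\beta^2$$

within $d\,\mathrm e^{t|x|^2}$ steps with probability $3^{-d}$.

*Proof:* For $d=0$, use (5), (6) and $t_2-t_{2-\beta}<1$. Assume the statement for $d$, and let $|x|\to\infty$.

We first locate the spectrum of $\Phi_x$. Put $\omega=x/|x|$ and $s=2-\beta$. Then

$$q^{-\beta k}\langle\Phi_x,\varphi_{k,\omega}\rangle^2=C\mathrm e^{t|x|^2}q^{sk}\psi_k(|x|)^2.$$

By the one-dimensional case of (4), these numbers sum over $k$ to a fixed multiple of $\|\Phi_x\|_\beta^2$. Normalize them to a probability distribution on $k$. Differentiating the logarithm of (4) in $s$ shows that its mean is $|x|^2/(2\cosh^2sh)+O(1)$ and its variance is $O(|x|^2)$. By Chebyshev's inequality, some $k$ within $O(|x|)$ of the mean has mass at least $c/|x|$. For this $k$ we have $k\to\infty$ and $\xi_*k\le\varrho|x|^2$.

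By linearity, we may replace $\Phi_x$ by its multiple $v_0$ with $\|v_0\|_\beta^2=q^{-\beta k}$. Then $\langle v_0,\varphi_{k,\omega}\rangle^2\ge c/\sqrt k$. Let $v_n$ be the unforced run from $v_0$, and set

$$W=\lfloor q^{-k}\mathrm e^{-\sqrt k}\rfloor\le\mathrm e^{t|x|^2}.$$

Let $g$ be the component of $v_0$ on the eigenvalues below $1/W$, which include $\Lambda_k$. Comparing coefficients gives

$$\|v_0-g\|_1^2+W\|g\|_0^2\le W^{1-\beta}q^{-\beta k}.$$

Take $n$ uniform on $\{0,\dots,W-1\}$, independently of the data. By (9),

$$E\|v_n-g\|_1^2\le W^{1-\beta}q^{-\beta k},\qquad E\|v_n-g\|_0^2\le\eta^{-1}W^{-\beta}q^{-\beta k}.$$

Together with (6), these bounds imply

$$E\|v_n\|_0^2\le C\mathrm e^{\beta\sqrt k},\qquad E\|v_n\|_\beta^2\le Cq^{-\beta k},\qquad E\langle v_n-v_0,\varphi_{k,\omega}\rangle^2\le\mathrm e^{-(1-\beta)\sqrt k}.$$

By Markov's inequality, with probability $1-o(1)$ at least half of the first $W$ states are critical. Hence a hit $x'$ occurs within $W$ steps with probability $1-o(1)$.

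The increment at this hit is a multiple of $\Phi_{x'}$, where $k\le|x'|^2\le\varrho|x|^2$. Its squared $\beta$-norm is at least $\eta^2kq^{-\beta k}\ge4\|v_0\|_\beta^2$. Apply the induction hypothesis to the increment, and compare the states just before and just after the hit. One of them reaches

$$\exp(-\varrho^{d+1}|x|^2)\|v_0\|_\beta^2$$

within $d\,\mathrm e^{t|x|^2}$ steps with probability $3^{-d}/2$.

The states with this property form a deterministic set, which the run enters by time $W$ with probability $1-o(1)$. The strong Markov property at the first entrance gives overall probability at least $(1-o(1))3^{-d}/2\ge3^{-d-1}$. ■

### C. Starting the Cascade From the Training Data

*Lemma 3.3:* If $F$ is not entire, then along some sequence $k\to\infty$ there are unit vectors $\omega$ with $|\langle F,\varphi_{k,\omega}\rangle|=\mathrm e^{-o(k)}$.

*Proof:* These coefficients are at most one in absolute value. If the conclusion fails, they are at most $Cr^k$ for some $r<1$, uniformly in $\omega$. The Cauchy–Schwarz inequality then gives $|B_\omega F(z)|\le C\mathrm e^{r|z|^2/2}$.

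Take $z$ imaginary in (7). The Fourier transform of $F\sqrt w\,\mathrm e^{-|x|^2/2}$ at frequency $\chi$ is then $O(\mathrm e^{-(1-r)|\chi|^2/4})$. By Fourier inversion this function is entire, and so is $F$. ■

*Theorem 3.4:* If $F$ is not entire, then $\limsup\log\|f_N\|_0^2/\log N\ge\beta_*$ almost surely.

*Proof:* Take $k$ and $\omega$ from Lemma 3.3, and write

$$\varphi=\varphi_{k,\omega},\qquad b=\langle F,\varphi\rangle,\qquad b_n=\langle f_n,\varphi\rangle,\qquad W=\lceil kq^{-k}/b^2\rceil=q^{-k}\mathrm e^{o(k)}.$$

By (1), $b_W=\eta\Lambda_k\sum_{n=1}^We_n\varphi(x_n)$. Given the past, $e_n\varphi(x_n)$ has mean $b-b_{n-1}$. Also $\varphi^2\le1/\Lambda_k$, while (10) gives $b_W^2\le\Lambda_kW$ and $\sum_{n\le W}Ee_n^2\le4W$. Orthogonality of martingale differences therefore yields

$$E\Big(b-\frac1W\sum_{n<W}b_n\Big)^2\le\frac C{\Lambda_kW}\le\frac{Cb^2}k.$$

Combining this with (10), with probability $1-o(1)$ we have

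$$\frac1W\sum_{n<W}|b_n|\ge\frac{|b|}2,\qquad\frac1W\sum_{n<W}\|f_n\|_0^2\le k.$$

The times with $|b_n|<|b|/8$ contribute at most $|b|/8$ to the first average. So do the times with $\|f_n\|_0>8k/|b|$. Hence at least $Wb^2/(32k)\ge q^{-k}/32$ times remain. At each of them, (6) and (10) give $\|f_n\|_\beta^2\le q^{-\beta k}\mathrm e^{o(k)}$, so $f_n$ is critical. A hit thus occurs by time $W$ with probability $1-o(1)$.

Since $\|\Phi_x\|_\beta\le1$, a hit has $|f_{n-1}(x_n)|\ge2$, and so $|e_n|\ge|f_{n-1}(x_n)|/2$. For large $k$, the increment has squared $\beta$-norm at least $4q^{-\beta k}$. Fix $d$, and apply Proposition 3.2, the comparison of two states and the strong Markov property as before. With probability at least $3^{-d-1}$,

$$\max_{n\le W+dq^{-k}}\|f_n\|_0^2\ge q^{-\beta k}\mathrm e^{-\varrho^d\xi_*k}=q^{-\beta'k},\qquad\beta'=\beta-\varrho^d/t.\tag{13}$$

Take $d$ large enough that $\beta'>0$. By Fatou's lemma, (13) holds for infinitely many $k$ with positive probability. The maximizing times tend to infinity by (10), and they are at most $q^{-k}\mathrm e^{o(k)}$. So the limit superior is at least $\beta'$ with positive probability.

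This is a tail event. Indeed, restarting the algorithm from zero at time $m$ changes every later iterate by at most $\|f_m\|_1$ in norm. By Kolmogorov's zero–one law, the event has probability one. Now let $d\to\infty$, and then let $\beta\uparrow\beta_*$ along a sequence. ■

## IV. Solution Norm Analysis and the Matching Upper Bound

We now show that no other sequence of inputs occurs often enough to give a larger exponent. The Lyapunov function measures the large eigenvalues together, in the RKHS norm, and the small eigenvalues one at a time.

*Theorem 4.1:* For every $F$, $\limsup\log\|f_N\|_0^2/\log N\le\beta_*$ almost surely.

*Proof:* Now fix $\beta\in(\beta_*,1)$. Put $\alpha=\alpha_*$ and $p=1/(\beta-\alpha)>1$, so that $\beta p=\alpha p+1$.

*Step 1: Moment bounds.* By (5), $E[(K_rK_s)^m]$ is finite exactly when $t_r+t_s>(2-1/m)t$. If $s=2-1/m-r$, this condition reads $D(r)+D(s)>0$. It holds in the four cases

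$$m\in\{1,p\},\qquad r\in\{\alpha,\,1-1/p\}.$$

Indeed, for $m=1$ both indices lie in $(0,1)$. For $m=p$ the two sums are $D(\alpha)+D(2-\beta)$ and $D(1-1/p)+D(1)$, and both are positive.

Choose $\varepsilon>0$, smaller than all these indices, such that the four expectations remain finite when $r$ and $s$ are both lowered by $\varepsilon$. Using (6) and $\varphi_j^2\le\lambda_j^{\varepsilon-s}K_{s-\varepsilon}$, we obtain in each case

$$\big(E|\phi(x)\varphi_j(x)|^{2m}\big)^{1/m}\le C\lambda_j^{r+1/m-2+\varepsilon}\|\phi\|_{r-\varepsilon}^2\qquad(\phi\in H).\tag{14}$$

Since $y^2\le CK_{\alpha-\varepsilon}(x)$, the bound with $r=\alpha$ also holds with $y$ in place of $\phi(x)$ and $1$ in place of its norm.

*Step 2: Splitting the state.* Condition on a state $f=f_{n-1}$ with $n\le N$. Let $\Delta$ denote the expected change of a quantity in the next step, and write $b_j=\langle f,\varphi_j\rangle$.

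For a threshold $\mu\in(0,1)$, split $f=v+g$, where $v$ is the component on the eigenvalues $\lambda_j\ge\mu$. Constants without subscripts will not depend on $\mu$, $j$ or $N$. Put

$$A=\|v\|_1^2,\qquad X=A^{p-1}\|v\|_0^2,$$

$$V=\sum_{\lambda_j<\mu}\lambda_j^{-\beta p}|b_j|^{2p},\qquad Z=\sum_{\lambda_j<\mu}\lambda_j^{-\alpha p}|b_j|^{2p}.$$

These are finite because $f\in H$. By (6) and the summability of $\lambda_j^{\varepsilon/4}$,

$$X\ge\mu A^p,\qquad\|v\|_{1-1/p}^{2p}\le X,\qquad\|g\|_{\alpha-\varepsilon/4}^{2p}\le CZ.\tag{15}$$

*Step 3: Small eigenvalues.* The increment of $b_j$ is $\eta\lambda_je\varphi_j(x)$, where $e=y-f(x)$. Its mean is $\eta\lambda_j(\langle F,\varphi_j\rangle-b_j)$, and $|\langle F,\varphi_j\rangle|\le1$. We use the elementary inequalities

$$|b+z|^{2p}\le|b|^{2p}+2p|b|^{2p-2}bz+C(|b|^{2p-2}z^2+|z|^{2p}),$$

$$|b|^{2p-1}\le\tfrac12|b|^{2p}+C\min(1,|b|)^{2p-1}.$$

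After Young's inequality is applied to the quadratic term, they give

$$\begin{aligned}\Delta\big(\lambda_j^{-\beta p}|b_j|^{2p}\big)\le{}&-c\lambda_j^{-\alpha p}|b_j|^{2p}+C\lambda_j^{-\alpha p}\min(1,|b_j|)^{2p-1}\\&+C\sum_{m\in\{1,p\}}\Big[\lambda_j^{2-\alpha-1/m}\big(E|e\varphi_j|^{2m}\big)^{1/m}\Big]^p.\end{aligned}\tag{16}$$

Let $0<\delta\le1/2$. We have $b_j^2\le\lambda_jN$ by (10), and $\alpha p+\delta\le p-1/2$. The second term on the right of (16) is therefore at most $C\lambda_j^\delta N^{\alpha p+\delta}$.

For the last term, write $e=y-g(x)-v(x)$. Apply (14) with $r=\alpha$ to $y$ and $g$, and with $r=1-1/p$ to $v$. By (15), for $\lambda_j<\mu$ that term is at most

$$C\lambda_j^{\varepsilon p}\big(1+Z+\mu^{(1-\beta)p}X\big).$$

Summing over these $j$ gives

$$\Delta V\le-cZ+C\mu^{\varepsilon p/2}\big(1+Z+\mu^{(1-\beta)p}X\big)+C_\delta N^{\alpha p+\delta}.\tag{17}$$

*Step 4: Large eigenvalues.* The component $v$ is updated as in (8), with $z=y-g(x)$ and with $\Psi$ the corresponding component of $\Phi_x$. Here

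$$\|\Psi\|_1^2\le\min\{1,\ \mu^{\beta-1}K_{2-\beta}(x)\}.$$

Let $A'$ be the new value of $A$, and put $A_0=A-\eta v(x)^2\in[0,A]$. We have $A'\le A_0+z^2$ and $\sqrt{A'}\le\sqrt A+|z|\|\Psi\|_1$. It follows that

$$(A')^p\le A^{p-1}A_0+CA^{p-1}z^2+C(z^2\|\Psi\|_1^2)^p.$$

To see this, suppose first that $z^2\|\Psi\|_1^2\le A$. Then $A'\le4A$, and the mean value theorem applies. Otherwise $A'\le4z^2\|\Psi\|_1^2$, and the last term suffices.

Take expectations, and use Young's inequality with $X\ge\mu A^p$:

$$\Delta(A^p)\le-\tfrac\eta2X+C\mu^{1-p}(Ez^2)^p+CE\big[(z^2\|\Psi\|_1^2)^p\big].$$

By (15), $\|g\|_0^{2p}\le C\mu^{(\alpha-\varepsilon/4)p}Z$. By Step 1 and (15), $E[(g^2K_{2-\beta})^p]\le CZ$. Therefore

$$\Delta(A^p)\le-\tfrac\eta2X+C\mu^{(\beta-1-\varepsilon/4)p}Z+C_\mu.\tag{18}$$

*Step 5: Combining the estimates.* Define

$$L(f)=V+\mu^{(1-\beta+3\varepsilon/8)p}A^p.$$

In the bound on $\Delta L$ obtained from (17) and (18), the coefficients of $Z$ and $X$ are

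$$-c+C\mu^{\varepsilon p/2}+C\mu^{\varepsilon p/8}\qquad\text{and}\qquad\mu^{(1-\beta)p}\big(C\mu^{\varepsilon p/2}-\tfrac\eta2\mu^{3\varepsilon p/8}\big).$$

Fix $\mu$ so small that both are negative. Then $\Delta L\le C'N^{\alpha p+\delta}$, with $C'$ independent of $N$. Thus

$$L(f_n)+C'(N-n)N^{\alpha p+\delta},\qquad0\le n\le N,$$

is a nonnegative supermartingale with initial value $C'N^{\beta p+\delta}$. The maximal inequality gives

$$P\Big(\max_{n\le N}L(f_n)\ge N^{\beta p+2\delta}\Big)\le C'N^{-\delta}.$$

Finally, $\|f\|_0^{2p}\le C_\mu L(f)$, by (15) and $Z\le V$. The Borel–Cantelli lemma along powers of two bounds the limit superior by $\beta+2\delta/p$. Let $\delta\downarrow0$ and $\beta\downarrow\beta_*$. ■

Theorems 3.4 and 4.1 together prove Theorem 2.1.

## V. Examples and Comparison With Regularized Solutions

### A. Values of the Exponent

Theorem 2.1 applies, for instance, when $y$ is the sign or the hyperbolic tangent of one input coordinate. Solving (3) numerically gives $\beta_*\approx0.839$ for $a\sigma^2=1$ and $\beta_*\approx0.800$ for $a\sigma^2=0.1$.

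For narrow kernels, $h\to0$ and $D(s)/h^3\to(s-s^3)/3$ uniformly on $[0,2]$. Hence

$$\beta_*\to2-2/\sqrt3\approx0.845\qquad\text{as }a\sigma^2\to\infty.$$

For wide kernels, $D(\alpha_*)\to1$ and $D(s)\to1-s$ uniformly on $[1,2]$, so $\beta_*\to0$.

A single outlier cannot explain these values. For $a\sigma^2=1$ and $\gamma=\log_2(8/7)\approx0.193$, the product $K_\gamma K_2$ is constant. By (6), one update of a state with $\|f\|_0=O(1)$ and $\|f\|_1^2\le N$ therefore leaves an error of $O(N^\gamma)$, whatever the input.

### B. Averaged Learning Curve and Batch Methods

Let $J_{\min}=J(F)$, and let $\hat J_N$ be the MSE on the first $N$ training examples.

*Proposition 5.1:* In the setting of Section II-A, the following hold.

1. The KLMS satisfies $\limsup N^{-1}\sum_{n<N}EJ(f_n)\le2J_{\min}/(2-\eta)$.
2. For fixed $\lambda>0$, the minimizer of $N\hat J_N(f)+\lambda\|f\|_1^2$ has test MSE $O(\log^3N)$ almost surely. So does any minimizer of $\hat J_N$ subject to $\|f\|_1^2\le N$.
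3. If $F$ is not entire, then $\limsup\log\hat J_N(f_N)/\log N\ge\beta_*$ almost surely.

*Proof:* The first statement is the usual energy argument, as in [4]. Sum the identity

$$\|f_n\|_1^2-\|f_{n-1}\|_1^2=2\eta e_ny_n-\eta(2-\eta)e_n^2,$$

and note that $Ee_n^2=EJ(f_{n-1})$, while

$$Ee_ny_n=J_{\min}+\sum_j(1-\eta\lambda_j)^{n-1}\langle F,\varphi_j\rangle^2\to J_{\min}.$$

For the other two, we use [18, Theorem 1], specialized to the squared loss and an RKHS ball. It states that, with probability at least $1-\delta$, every $f$ with $\|f\|_1\le R$ satisfies

$$J(f)\le2\hat J_N(f)+C(1+R)^2\,\frac{\log^3N+\log(1/\delta)}N.$$

Take $R^2=N\max(1,1/\lambda)$ and $\delta=N^{-2}$, and apply the Borel–Cantelli lemma. Comparison with $f=0$ shows that both batch solutions lie in this ball and have $\hat J_N\le1$. This proves the second statement. The KLMS lies in the ball by (10), so the third follows from Theorem 2.1. ■

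The third statement limits the constrained least-squares interpretation in [1]. Infinitely often, the training objective of the KLMS is polynomially larger than that of the zero function.

## VI. Discussion and Conclusion

For a Gaussian kernel, i.i.d. isotropic Gaussian inputs, bounded outputs and a fixed step in $(0,1]$, the almost sure bound on the test error improves from $O(N)$ to $N^{\beta_*+o(1)}$. For every regression function that is not entire, the exponent cannot be lowered. It does not depend on the dimension, the noise or the step size. A smaller fixed step improves the bound on the averaged learning curve but leaves the burst exponent unchanged. In this respect the step size does not act as a Tikhonov parameter.

Some hypothesis on $F$ is needed for the lower bound. If $y=F(u)$ with $F\in H$, then (9) with $g=F$ keeps the whole run bounded.

The Gaussian tails are also essential to our proof. The learning problem in [1] is posed on a compact domain, although the norm bound there does not use compactness. We make no claim about the exponent on a fixed compact domain. The result is asymptotic, and it does not say at what sample size the bursts become visible. The exponents for anisotropic inputs and for the dependent inputs produced by time embedding remain open.

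## Appendix

*Proof of Lemma 3.1:* For $0<\alpha\le\alpha_*$, put

$$\xi=2\cosh^2(\alpha h),\qquad G=2h\alpha+(2t-t_\alpha-t_{2-\beta})\xi.$$

At $\alpha=\alpha_*$ we have

$$G=2h\Big(\beta-\frac{D(\alpha_*)+D(2-\beta)}t\Big)>2h\beta,$$

because $\beta<\beta_*$. By continuity, we can fix $\alpha<\alpha_*$ with $G>2h\beta$. Then $2<\xi<\xi_*$.

Suppose the lemma is false. Along a sequence $k\to\infty$, there are then $f$ and $\omega$ that satisfy (11) with $\delta=o(1)$ and have hit probability at most $q^k\mathrm e^{o(k)}$. We show that this probability is at least $\mathrm e^{-t\xi k-o(k)}$. This is a contradiction, since $t\xi<2h$.

*Step 1: The transform is large at a real point.* The argument resembles the classical treatment of overconvergent power series. Put $b_i=\langle f,\varphi_{i,\omega}\rangle$ and

$$Q(\zeta)=\frac{\sqrt{k!}}{(\sqrt k\,\zeta)^k}B_\omega f(\sqrt k\,\zeta)=\sum_{i\ge0}b_i\Big(\frac{k!\,k^{i-k}}{i!}\Big)^{1/2}\zeta^{i-k}.$$

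The factors in parentheses are at most one, and (11) gives $b_i^2\le\mathrm e^{o(k)}\min(1,q^{\beta(i-k)})$.

Let $\zeta_0=q^{-\alpha/2}$. Fix a closed annulus $\mathcal A\subset\{1<|\zeta|<q^{-\beta/2}\}$ whose interior contains the circle $|\zeta|=\zeta_0$. Then $\max_{\mathcal A}|Q|\le\mathrm e^{o(k)}$. The mean of $Q$ on the circle is $b_k$, so its maximum modulus there is at least $\mathrm e^{-o(k)}$.

Let $I$ be a nondegenerate closed real interval about $\zeta_0$ in the interior of $\mathcal A$. The two-constants theorem [17] gives $\vartheta\in(0,1)$, depending only on $I$, $\mathcal A$ and $\zeta_0$, such that

$$\max_{|\zeta|=\zeta_0}|Q|\le\big(\max_I|Q|\big)^\vartheta\big(\max_{\mathcal A}|Q|\big)^{1-\vartheta}.$$

Thus $\max_I|Q|\ge\mathrm e^{-o(k)}$ for every such $I$. Shrinking $I$ sufficiently slowly, we obtain real points $\zeta=\zeta_0+o(1)$ with $|Q(\zeta)|\ge\mathrm e^{-o(k)}$.

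*Step 2: The function is large on a substantial set.* Define

$$S(x)=q^{\alpha k/2}|f(x)|K_\alpha(x)^{-1/2}.$$

By (6) and (11), $S\le q^{\alpha k/2}\|f\|_\alpha\le\mathrm e^{o(k)}$. Also $|f|\sqrt w=C\zeta_0^kS\,\mathrm e^{-t_\alpha|x|^2/2}$. Substitute this in (7) and complete the square, using $(1-t_\alpha)/(1+t_\alpha)=\zeta_0^{-2}$. With Stirling's formula, this gives

$$|Q(\zeta)|\le Ck^{1/4}\Big(\frac{\zeta_0}\zeta\Big)^k\exp\Big(\frac k2\Big(\frac{\zeta^2}{\zeta_0^2}-1\Big)\Big)\,ES(Y)=\mathrm e^{o(k)}ES(Y).$$

Here $Y$ is Gaussian with covariance $I_M/(1+t_\alpha)$ and mean

$$\frac{\sqrt{2k}\,\zeta}{1+t_\alpha}\,\omega=(1+o(1))\sqrt{\xi k}\;\omega.$$

Hence $ES(Y)\ge\mathrm e^{-o(k)}$. Since $S\le\mathrm e^{o(k)}$, the set $\{S\ge ES(Y)/2\}$ contains $Y$ with probability at least $\mathrm e^{-o(k)}$. By the Gaussian tail bound, this remains true after the set is intersected with a ball of suitable radius $o(\sqrt k)$ about $EY$. The density of $Y$ is bounded, so the intersection has Lebesgue measure at least $\mathrm e^{-o(k)}$.

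On the intersection, $|x|^2=\xi k+o(k)$. Its probability under $w$ is therefore at least $\mathrm e^{-t\xi k-o(k)}$. Each of its points also satisfies

$$f(x)^2\|\Phi_x\|_\beta^2=S(x)^2q^{-\alpha k}K_\alpha(x)K_{2-\beta}(x)\ge\mathrm e^{Gk-o(k)}.$$

Since $G>2h\beta$ and $2<\xi<\xi_*$, all these points are $k$-hits when $k$ is large. ■
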